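# Fused Gromov-Wasserstein distance for structured manifolds: Sobolev structure, transport maps and dynamic formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fused Gromov-Wasserstein (FGW) distance compares objects that carry features, a structure and a mass distribution, through a non-convex problem over couplings. We determine what it measures when the structures are closed Riemannian manifolds. Under bounded geometry, in every dimension $n\ge2$ and for every topology, it is equivalent to a Sobolev distance modulo diffeomorphisms: features are compared in $L^2$, metric tensors in $H^{-1/2}$, and masses in $H^{-1}$. No derivative of the curvature is needed, and the result fails under $C^{1,\beta}$ bounds. We also prove that optimal couplings between nearby manifolds are homeomorphisms, and we identify the velocity field and the speed of any smooth path. The resulting Benamou-Brenier formula holds exactly in dimension at least three and fails on the two-sphere. All results include the Gromov-Wasserstein distance.

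**Keywords:** Optimal transport. Structured objects. Gromov-Wasserstein distance. Geodesic ray transform.

## 1 Introduction

This paper concerns the comparison of curved shapes that carry a signal. Such a shape has a *feature* at each point, a *structure* given by its geodesic distances, and a *mass* distribution. Vayer, Chapel, Flamary, Tavenard and Courty [28] compare objects of this kind by fusing the Wasserstein distance with the Gromov-Wasserstein (GW) distance [16, 25]. They establish metric properties and construct geodesics, with a dynamic formulation in view. They also point to two obstacles: their geodesics live on the product of the two spaces, and the associated velocity fields remain to be defined.

For the Wasserstein distance $W_2$, three facts turn the definition into a calculus. Between densities bounded above and below, $W_2$ is equivalent to the $H^{-1}$ norm [14, 23]. Optimal couplings are maps [4, 15]. Finally, $W_2^2$ is the least action of a velocity field solving the continuity equation [3, 18].

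Much less is known when the geometry itself varies. Sturm [25] described the geodesics and tangent cones of the space of all metric measure spaces, and asked whether optimal couplings between Riemannian manifolds are maps. Metric and geodesic properties hold for a wide family of fused distances [2]. For non-atomic measures the GW infimum can be restricted to maps [17], which does not say that a map attains it. Finer results concern Euclidean measures with inner-product or squared-distance kernels, where the interaction has finite rank. They include a comparison with $W_2$ modulo isometries [30], optimal maps or two-valued maps [6], and a dynamic formula for an induced length metric [29]. A geodesic distance has infinite rank, is singular on the cut locus, and depends nonlinearly on the metric tensor.

We prove counterparts of the three facts for FGW on manifolds. Theorem 3.1 identifies FGW, up to constants, with a Sobolev distance. Theorem 3.2 answers Sturm's question for nearby manifolds of bounded geometry, and shows that the geodesics of [28] between them are carried by a manifold. Theorems 3.3 and 3.5 give the velocity fields and the dynamic formulation.

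**Notations.** We write $\Pi(\mu,\nu)$ for the set of couplings, $\#$ for the push-forward, $\mathcal L_u$ for the Lie derivative and $\|\cdot\|_p$ for the $L^p$ norm. For a tensor $h$, $\|h\|_{H^s}=\|(1+\nabla^*\nabla)^{s/2}h\|_2$. The $H^{-1}$ norm of a signed measure is its norm as a functional on $H^1$. The relation $a\asymp b$ means $b/C\le a\le Cb$.

**Assumption.** Manifolds are smooth, closed, connected and of dimension $n\ge2$. The feature space $\mathbb R^k$ and the trade-off parameter $\alpha\in(0,1)$ are fixed.

## 2 Structured manifolds and Fused Gromov-Wasserstein distance

**Definition 2.1 (Structured manifolds).** A structured manifold $\mathbb S=(M,g,\mu,f)$ consists of a smooth metric $g$ with distance $d$, a probability measure $\mu=\rho\,\mathrm{vol}_g$ with smooth positive density, and a smooth map $f:M\to\mathbb R^k$. For $\Lambda\ge1$, the class $\mathcal C(\Lambda)$ is defined by
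$$|\sec|\le\Lambda,\quad \mathrm{inj}\ge1/\Lambda,\quad \mathrm{diam}\le\Lambda,\quad 1/\Lambda\le\rho\le\Lambda,\quad |f|+|\nabla f|\le\Lambda .$$
An *automorphism* of $\mathbb S$ is an isometry preserving $\mu$ and $f$.

### 2.1 Comparing structured manifolds

The classical way to compare two such objects is to register them by a diffeomorphism and subtract.

**Definition 2.2 (Sobolev discrepancy).** For a smooth diffeomorphism $\varphi:M_0\to M_1$, let
$$\sigma(\varphi)=\|\varphi^*f_1-f_0\|_{L^2}+\|\varphi^*g_1-g_0\|_{H^{-1/2}}+\|\varphi^*\mu_1-\mu_0\|_{H^{-1}},$$
with norms taken on $(M_0,g_0)$. Define $\sigma(\varphi^{-1})$ by exchanging the two objects, and set
$$\mathrm{Sob}(\mathbb S_0,\mathbb S_1)=\min\Big\{1,\ \inf_\varphi\big(\sigma(\varphi)+\sigma(\varphi^{-1})\big)\Big\}.$$
The infimum runs over $2$-bi-Lipschitz diffeomorphisms, and is $+\infty$ if there are none.

### 2.2 Background on the ray transform

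For a symmetric 2-tensor $h$ and a vector field $u$, put
$$Ih(x,x')=\int h(\dot\gamma,\dot\gamma)\,ds,\qquad Ku(x,x')=D_xd(x,x')\,u(x)+D_{x'}d(x,x')\,u(x').$$
Here $\gamma$ is the unit-speed minimizing geodesic from $x$ to $x'$. Both functions are defined almost everywhere. The first variation of $d$ in the direction $h$ is $\frac12Ih$, and $Ku=\frac12I(\mathcal L_ug)$ for smooth $u$.

The gain of half a derivative by integration along geodesics is classical, both as velocity averaging [9] and in tensor tomography [24]. It produces the $H^{-1/2}$ norm in stability estimates for the marked length spectrum [11], under bounds on many derivatives. Ray transforms of rough metrics are studied in [12, 13]. We use the Pestov identity in the form given by Paternain, Salo and Uhlmann [20, 21].

### 2.3 Fused Gromov-Wasserstein distance

**Definition 2.3.** Let $FGW(\mathbb S_0,\mathbb S_1)^2=\min_{\pi\in\Pi(\mu_0,\mu_1)}E(\pi)$, where
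$$E(\pi)=(1-\alpha)\int|f_0(x)-f_1(y)|^2d\pi+\alpha\iint|d_0(x,x')-d_1(y,y')|^2\,d\pi(x,y)\,d\pi(x',y').$$

In the notation of [28], applied to the measures $(\mathrm{id},f_i)\#\mu_i$, this minimum is $d_{FGW,\alpha,1,2}$. Its square root satisfies the triangle inequality, by gluing and Minkowski's inequality, and is equivalent to $d_{FGW,\alpha,2,1}$. Zero features give $\sqrt\alpha$ times the GW distance. If two objects differ only by their measures, the triangle inequality for $d$ gives, as in [28],
$$FGW\le(2+\mathrm{Lip}\,f)\,W_2(\mu_0,\mu_1).\tag{1}$$

## 3 Mathematical properties of FGW on manifolds

All proofs are in Section 5.

### 3.1 Equivalence with a Sobolev distance

**Theorem 3.1 (Sobolev structure).** There is $C=C(n,k,\alpha,\Lambda)$ such that for all $\mathbb S_0,\mathbb S_1\in\mathcal C(\Lambda)$,
$$C^{-1}\,\mathrm{Sob}(\mathbb S_0,\mathbb S_1)\le FGW(\mathbb S_0,\mathbb S_1)\le C\,\mathrm{Sob}(\mathbb S_0,\mathbb S_1).$$

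The manifolds need not be diffeomorphic, and they may have symmetries and conjugate points. The left inequality turns a coupling of small cost into a smooth registration, with no loss in the exponent. Example 4.2 shows that two derivatives of the metric is the right threshold.

### 3.2 Transport maps and geodesic properties

**Theorem 3.2 (Optimal couplings are homeomorphisms).** There is $\delta_0=\delta_0(n,k,\alpha,\Lambda)>0$ with the following property. Let $\mathbb S_0,\mathbb S_1\in\mathcal C(\Lambda)$ satisfy $|\nabla\rho_i|+|\nabla^2f_i|\le\Lambda$ and $FGW(\mathbb S_0,\mathbb S_1)<\delta_0$. Then every optimal coupling equals $(\mathrm{id},T)\#\mu_0$ for a homeomorphism $T:M_0\to M_1$.

The geodesic that [28] attaches to an optimal coupling is therefore
$$\big(M_0,\ (1-t)d_0+t\,T^*d_1,\ \mu_0,\ (1-t)f_0+t\,f_1\circ T\big),\qquad t\in[0,1].$$
It keeps the topology of its endpoints, and the product $M_0\times M_1$ is not needed.

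### 3.3 Velocity fields and dynamic formulation

Let $\mathbb S_t=(M,g_t,\mu_t,f_t)$ be a smooth path, and let dots denote time derivatives. A *velocity field* at time $t$ is a field $u\in L^2(TM)$ that solves $\dot\mu+\mathrm{div}(\mu u)=0$ weakly. Its energy is
$$Q(u)=(1-\alpha)\int|\dot f+Df\,u|^2d\mu+\alpha\iint\big|\tfrac12I\dot g+Ku\big|^2d\mu\,d\mu .$$

**Theorem 3.3 (Velocity and speed).** At every time, $Q$ has a minimizer among velocity fields. It is unique up to generators of automorphisms of $\mathbb S_t$. If $\|\dot{\mathbb S}_t\|^2$ denotes the minimum, then
$$\lim_{s\to0}\frac{FGW(\mathbb S_t,\mathbb S_{t+s})}{|s|}=\|\dot{\mathbb S}_t\|.$$

**Corollary 3.4.** Uniformly on $\mathcal C(\Lambda)$, with $u$ ranging over all smooth fields,
$$\|\dot{\mathbb S}\|\asymp\inf_u\Big(\|\dot f+Df\,u\|_{L^2}+\|\dot g+\mathcal L_ug\|_{H^{-1/2}}+\|\dot\mu+\mathrm{div}(\mu u)\|_{H^{-1}}\Big).$$

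An average of two Riemannian distances is in general not Riemannian. One might thus expect smooth paths to be longer than FGW by a definite amount. Whether they are depends on the dimension.

**Theorem 3.5 (Benamou-Brenier formula).** Let $\mathbb S_0,\mathbb S_1$ be any two structured manifolds on the same manifold $M$. If $n\ge3$, then
$$FGW(\mathbb S_0,\mathbb S_1)^2=\inf\int_0^1\|\dot{\mathbb S}_t\|^2\,dt,$$
where the infimum runs over smooth paths on $M$ from $\mathbb S_0$ to $\mathbb S_1$. For $n=2$ the formula is false: it fails between the round sphere and a slightly flattened ellipsoid of revolution, with normalized areas and zero features.

The paths in this theorem are not confined to a fixed class $\mathcal C(\Lambda)$.

## 4 Examples on the torus

We start from the flat torus $(\mathbb R/2\pi\mathbb Z)^2$, with metric $g_0$, uniform measure and zero features. Let $\lambda$ be a large integer.

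**Example 4.1 (Three responses to one frequency).** The perturbations
$$\dot f=\cos(\lambda x_1),\qquad \dot g=\cos(\lambda x_1)\,dx_2^2,\qquad \dot\mu=\cos(\lambda x_1)\,\mu$$
have speeds of order $1$, $\lambda^{-1/2}$ and $\lambda^{-1}$. This follows from Corollary 3.4 by Fourier series, since this $\dot g$ is orthogonal to every $\mathcal L_ug_0$. So no fixed $\alpha$ balances features and structure at all scales.

**Example 4.2 (Below two derivatives).** Fix $1<s<2$, put $\varepsilon=\lambda^{-s}$, and change only the metric, to $g_1=dx_1^2+(1+\varepsilon\cos\lambda x_1)\,dx_2^2$. Then $g_1\to g_0$ in $C^{1,\beta}$ for all $\beta<s-1$. However,
$$\mathrm{Sob}\le C\varepsilon\lambda^{-1/2},\qquad FGW\ge\varepsilon^{5/4}/C,$$
so that $FGW/\mathrm{Sob}\to\infty$. The proof is in Section 5.7.

## 5 Proofs of the mathematical properties

### 5.1 Linear estimates under a curvature bound

Let $(M,g)$ satisfy the bounds of $\mathcal C(\Lambda)$. In this subsection constants depend only on $n$ and $\Lambda$. Equip the unit sphere bundle $SM$ with the Sasaki metric, and write $\|\cdot\|$ for its $L^2$ norm. Let $\Phi_s$ be the geodesic flow and $X$ its generator. The gradient on $SM$ has components $(X,\nabla^h,\nabla^v)$.

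A function decomposes as $U=\sum_lU_l$, where $U_l\in\Omega_l$ is a spherical harmonic of degree $l$ on each fibre. We have $X=X_++X_-$ with $X_\pm:\Omega_l\to\Omega_{l\pm1}$.

We use the following facts from [21, Lemmas 2.1 and 4.4] and [20, Proposition 4.1]. The operator $X$ is skew-adjoint. With $R=R(\cdot,v)v$,
$$[X,\nabla^v]=-\nabla^h,\qquad[X,\nabla^h]=R\nabla^v.\tag{2}$$
For $V\in\Omega_l$ with $l\ge2$, the field $Z=\nabla^hV-\nabla^v\big(\frac{X_+V}{l+1}-\frac{X_-V}{l+n-3}\big)$ satisfies
$$\Big(2l+n-2-\tfrac{n-2}{l+n-3}\Big)\|X_-V\|^2+\|Z\|^2=\Big(2l+n-2-\tfrac{n-2}{l+1}\Big)\|X_+V\|^2+\langle R\nabla^vV,\nabla^vV\rangle.\tag{3}$$

Let $A=1+\nabla^*\nabla$ on $SM$. It preserves $\Omega_l$, and acts on the corresponding trace-free tensors as $1+l(l+n-2)+\nabla^*\nabla$. In particular, for a symmetric 2-tensor $h$, the function $\hat h(x,v)=h_x(v,v)$ lies in $\Omega_0\oplus\Omega_2$ and $\|A^{-1/4}\hat h\|\asymp\|h\|_{H^{-1/2}}$.

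**Lemma 5.1 (Averaging).** For $m\in\{0,2,3\}$ and smooth $U$,
$$\|A^{1/4}U_m\|\le C\big(\|U\|+\|(XU)_{>m}\|\big).$$

*Proof.* We first iterate (3) along the degrees, as in [20], but stop after finitely many steps. Since $\|\nabla^vV\|^2=l(l+n-2)\|V\|^2$, identity (3) gives
$$\|X_-V\|^2\le(1+Cl^{-3})\|X_+V\|^2+Cl\|V\|^2\qquad(V\in\Omega_l,\ l\ge2).$$
For $m=2,3$ it also gives $\|A^{1/2}U_m\|\le C(\|X_+U_m\|+\|U_m\|)$. This last bound is immediate for $m=0$.

Put $F=XU$ and $a_l=\|X_+U_l\|^2$. From $X_+U_l=F_{l+1}-X_-U_{l+2}$ we get, for any integer $N\ge1$,
$$a_l\le(1+\tfrac1N)\big(1+C(l+2)^{-3}\big)a_{l+2}+C(l+2)\|U_{l+2}\|^2+2N\|F_{l+1}\|^2.$$
Hence $a_m\le Ca_{m+2j}+CN(\|U\|^2+\|F_{>m}\|^2)$ for $1\le j\le N$. Average over $j$, use $\sum_la_l\le\|A^{1/2}U\|^2$, and take $N=\lceil1/t\rceil$. This yields
$$t\|A^{1/2}U_m\|^2\le C\big(t^2\|A^{1/2}U\|^2+\|U\|^2+\|(XU)_{>m}\|^2\big),\qquad0<t\le1.\tag{4}$$

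Next we localize in frequency. By (2) and skew-adjointness,
$$|\langle[X,A]U,U'\rangle|=|\langle\nabla XU,\nabla U'\rangle+\langle\nabla U,\nabla XU'\rangle|\le C\|A^{1/2}U\|\,\|A^{1/2}U'\|.$$
Let $J=(1+t^2A)^{-1}$ and $B_t=tA^{1/2}J$. Since $[X,J]=-t^2J[X,A]J$, we have $\|[X,J]U\|\le C\|B_tU\|$. Since $B_t^2=J-J^2$, also $\|[X,B_t^2]U\|\le C\|B_tU\|$. The operators $B_t$ and $tA^{1/2}B_t$ are contractions that preserve degrees. So (4), applied to $B_t^2U$, gives
$$t\|A^{1/2}B_t^2U_m\|^2\le C\big(\|B_tU\|^2+\|B_tF_{>m}\|^2\big).$$
Integrate against $dt/t$ on $(0,1)$. The spectral theorem concludes the proof, because for $a\ge1$
$$\int_0^1\frac{a\,(t^2a)^2}{(1+t^2a)^4}\,dt\ge\frac{\sqrt a}C,\qquad\int_0^\infty\frac{t^2a}{(1+t^2a)^2}\frac{dt}t=\frac12.\qquad\square$$

**Lemma 5.2.** $\|Ih\|_{L^2(M\times M)}\le C\|h\|_{H^{-1/2}}$.

*Proof.* The Jacobian of polar coordinates is bounded up to the cut locus, so
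$$\|Ih\|_2^2\le C\int_0^\Lambda\Big\|\int_0^r\hat h\circ\Phi_s\,ds\Big\|^2dr.$$
For smooth $\psi$ put $U=\int_0^r\psi\circ\Phi_{-s}\,ds$, so that $XU=\psi-\psi\circ\Phi_{-r}$. By Lemma 5.1,
$$\Big\langle\int_0^r\hat h\circ\Phi_s\,ds,\psi\Big\rangle=\langle\hat h,U_0+U_2\rangle\le C\|h\|_{H^{-1/2}}\|\psi\|.\qquad\square$$

For the converse, let $r_0=1/(4\Lambda)$ and $\mathcal A=\{(x,z):r_0\le d(x,z)\le2r_0\}$.

**Lemma 5.3.** Let $w$ be smooth on $\mathcal A$ and let $h$ be a smooth symmetric 2-tensor. Put $e(x,z)=2D_xw(x,z)\,v-h(v,v)$, where $v=\nabla_xd(x,z)$. There is a smooth vector field $u$ with
$$\|u\|_2+\|h-\mathcal L_ug\|_{H^{-1/2}}\le C\big(\|w\|_{L^2(\mathcal A)}+\|e\|_{L^2(\mathcal A)}\big)$$
and $\|u\|_{W^{1,p}}\le C\|w\|_{W^{1,p}(\mathcal A)}$ for $p=4,\infty$.

*Proof.* Parametrize $\mathcal A$ by $(x,v,r)\mapsto(x,\exp_x(-rv))$. By Rauch comparison this map has bounded derivative, and its Jacobian is bounded above and below. In these coordinates $2(X+\partial_r)w=\hat h+e$.

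Fix $\chi\in C_c^\infty(r_0,2r_0)$ of integral one and set $U=\int\chi w\,dr$. Then
$$2XU=\hat h+G,\qquad G=\int(\chi e+2\chi'w)\,dr.$$
Define $u$ by $U_1(x,v)=g(u(x),v)$. It is a fibre average of $U$, which gives the $L^2$ and $W^{1,p}$ bounds. We have $2XU_1=\widehat{\mathcal L_ug}$. The components of degrees $0$ and $2$ of the equation therefore read
$$\hat h-\widehat{\mathcal L_ug}=2X_-U_3-G_0-G_2.$$
Since $2(XU)_{>3}=G_{>3}$, Lemma 5.1 gives $\|A^{1/4}U_3\|\le C(\|U\|+\|G\|)$. Finally, $\|XV\|\le\|A^{1/2}V\|$ implies $\|A^{-1/4}XV\|\le\|A^{1/4}V\|$, by duality and interpolation. Apply this to $V=U_3$. $\square$

### 5.2 Aligned sequences

Consider a sequence of pairs $(\mathbb S_0,\mathbb S_1)$ in $\mathcal C(\Lambda)$, with optimal couplings $\pi$ and $\delta=FGW(\mathbb S_0,\mathbb S_1)\to0$. We omit the index. Statements are meant for large indices, and constants may depend on the sequence but not on the index.

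Call the sequence *aligned* if all objects live on one manifold $M$ and:

- $g_0$ and $g_1$ converge in $C^1$ to one metric $g_*$;
- $f_0$ and $f_1$ converge uniformly to one map;
- $\pi$ converges weakly to $(\mathrm{id},\mathrm{id})\#\mu_*$ for some $\mu_*$.

In that case $d_0$ and $d_1$ converge uniformly to $d_*$. By Hessian comparison they are bounded in $C^2$ on $\mathcal A'=\{r_0/2\le d_*\le3r_0\}$, so they converge there in $C^1$.

Differentiating $E$ along segments of couplings shows that $\pi$ is optimal for the linear cost
$$c(x,y)=(1-\alpha)|f_0(x)-f_1(y)|^2+2\alpha\int|d_0(x,x')-d_1(y,y')|^2d\pi(x',y').\tag{5}$$
Its support is therefore $c$-cyclically monotone. In an aligned sequence, $c$ converges uniformly to a symmetric function $c_*\le Cd_*^2$ that is positive off the diagonal.

**Lemma 5.4.**

(a) Every sequence with $\delta\to0$ has a subsequence that is aligned after pulling back by smooth diffeomorphisms.

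(b) In an aligned sequence, $\max_{\mathrm{supp}\,\pi}d_*(x,y)\to0$.

(c) In an aligned sequence, there are smooth diffeomorphisms $\varphi$, bounded in $C^2$ and tending to the identity in $C^1$, with $\int d_*(\varphi(x),y)^2d\pi\le C\delta^2$.

*Proof.* (a) By Cheeger-Gromov compactness [10, 22], after extraction and pull-back, each $g_i$ converges in $C^{1,\beta}$ on a fixed manifold. The features and couplings converge along a further subsequence. The limit coupling has zero cost and fully supported marginals. It is thus induced by a distance-preserving bijection that matches the features. An isometry between $C^{1,\beta}$ metrics is a $C^{2,\beta}$ diffeomorphism [26]. Pull $\mathbb S_1$ back by smooth diffeomorphisms converging to it in $C^2$.

(b) A Hausdorff limit of the supports is $c_*$-cyclically monotone and contains the diagonal. Suppose it contains $(x,y)$. Take equally spaced points $x=p_0,\dots,p_N=y$ on a shortest path. Then $c_*(x,y)\le\sum_ic_*(p_i,p_{i+1})\le C/N$ for all $N$, so $x=y$.

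(c) We use distance coordinates, as in convergence theory, and average them with the coupling. Fix $p\in M$. Choose $z_1,\dots,z_n$ at distance $r_0$ from $p$ such that the differentials of $d_*(\cdot,z_a)$ at $p$ are independent. Limits of the points $\exp^{g_0}_p(r_0e_a)$, for orthonormal frames $(e_a)$, have this property. Let $O_a$ be a small coordinate ball around $z_a$. Let $\pi_a$ be $\pi$ conditioned on $O_a\times O_a$, a set whose mass is bounded below. Define
$$F_p(x)=\Big(\int d_0(x,x')\,d\pi_a\Big)_{a\le n},\qquad G_p(y)=\Big(\int d_1(y,y')\,d\pi_a\Big)_{a\le n}.$$
By Jensen's inequality, $\int|F_p(x)-G_p(y)|^2d\pi\le C\delta^2$.

Near $p$, both maps are smooth and bounded in $C^2$. They converge in $C^1$ to the same map $F_p^*$, which is a chart if the balls are small. Hence $\varphi_p=G_p^{-1}\circ F_p$ is defined on a fixed neighbourhood of $p$, is bounded in $C^2$, and tends to the identity in $C^1$.

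Embed $M$ in a Euclidean space, with nearest-point retraction $P$. Take a finite partition of unity $(\chi_p)$ subordinate to these neighbourhoods and put $\varphi=P(\sum_p\chi_p\varphi_p)$. This map has the required $C^1$ and $C^2$ behaviour, so it is a diffeomorphism. For some fixed $r_1>0$,
$$d_*(\varphi(x),y)\le C\sum_p|F_p(x)-G_p(y)|\qquad\text{whenever }d_*(x,y)\le r_1.$$

Suppose instead that $d_*(x,y)>r_1$. The pairs $(x',y')$ with both points within $r_1/8$ of $x$ have $\pi$-mass bounded below, uniformly in $x$. They satisfy $|d_0(x,x')-d_1(y,y')|\ge r_1/2$. Therefore $\pi\{d_*>r_1\}\le C\delta^2$, which completes the proof. $\square$

### 5.3 Proof of Theorem 3.1: Sobolev structure

**Upper bound.** FGW is bounded on $\mathcal C(\Lambda)$, so it suffices to consider one admissible $\varphi$. Use it to identify the manifolds, and put $h=g_1-g_0$. Measure the minimizing geodesics of each metric with the other metric. The inequality $\sqrt{1+a}\le1+a/2$ gives
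$$\tfrac12I_{g_1}h\le d_1-d_0\le\tfrac12I_{g_0}h.$$
All the measures involved are comparable. By Lemma 5.2, the diagonal coupling shows that $\mathbb S_0$ is within $C(\sigma(\varphi)+\sigma(\varphi^{-1}))$ of $(M,g_1,\mu_0,f_1)$.

By [23], $W_2(\mu_0,\mu_1)\le2\sup\{\int\zeta\,d(\mu_0-\mu_1):\int|\nabla\zeta|^2d\mu_1\le1\}$ on $(M,g_1)$. The Poincaré inequality is uniform on $\mathcal C(\Lambda)$, so this is at most $C\sigma(\varphi^{-1})$. Now apply (1).

**Lower bound.** If it fails, there is a sequence whose $j$-th term satisfies $\mathrm{Sob}>j\delta$. Then $\delta\to0$. We show that $\mathrm{Sob}\le C\delta$ along a subsequence.

*Step 1: a first registration.* Align the sequence, then pull $\mathbb S_1$ back by the map of Lemma 5.4(c). The metrics stay bounded in $C^1$ and converge uniformly to $g_*$. Their $H^s$ norms, for $|s|\le1$, are thus uniformly equivalent to those of a fixed atlas.

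Put $h=g_1-g_0$ and $w=d_1-d_0$. Both tend to zero uniformly, and $w$ is bounded in $C^2$ on a fixed neighbourhood of $\mathcal A$. Since now $\int d_*(x,y)^2d\pi\le C\delta^2$, we have
$$\|w\|_2+\|f_1-f_0\|_2+W_2(\mu_0,\mu_1)\le C\delta.\tag{6}$$

*Step 2: the eikonal equation.* Integration by parts gives $\|\nabla\omega\|_4^2\le C\|\omega\|_2\|\nabla^2\omega\|_\infty$ for compactly supported $\omega$. Apply this to a cut-off of $w$, and use $\|w\|_4^2\le\|w\|_2\|w\|_\infty$. We get
$$\|w\|_{W^{1,4}(\mathcal A)}^2\le C\delta.\tag{7}$$
Also $w\to0$ in $C^1(\mathcal A)$, by interpolation.

Subtracting the equations $|D_xd_i|_{g_i}^2=1$ gives, on $\mathcal A$,
$$e:=2D_xw\,v-h(v,v)=O\big(|\nabla w|^2+|h|^2\big),\qquad v=\nabla_xd_0 .$$
In particular $|h(v,v)|\le C|\nabla w|+o(1)|h|$. Integrating over all directions $v$ yields $\|h\|_4\le C\|\nabla w\|_{L^4(\mathcal A)}$. By (7), $\|e\|_2\le C\delta$.

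Lemma 5.3, for the metric $g_0$, now provides a field $u$. With $b=|h|+|u|+|\nabla u|$, it satisfies
$$\|h-\mathcal L_ug_0\|_{H^{-1/2}}+\|u\|_2+\|b^2\|_2\le C\delta,\qquad\|b\|_\infty\to0.\tag{8}$$

*Step 3: correcting the registration.* Let $\psi(x)=P(x-u(x))$. It tends to the identity in $C^1$, so it is a $2$-bi-Lipschitz diffeomorphism from $(M,g_0)$ to $(M,g_1)$. In charts, $D\psi=\mathrm{Id}-Du+O(|u|)$ and $g_1\circ\psi=g_1+O(|u|)$. Hence
$$h':=\psi^*g_1-g_0=h-\mathcal L_ug_0+O(|u|+b^2).$$
By (8), $\|h'\|_{H^{-1/2}}\le C\delta$. Also $|h'|\le Cb$.

The tensor that appears in $\sigma(\psi^{-1})$ is $-\psi_*h'$. For a test tensor $\tau$ supported in a chart, a change of variables gives
$$\int\psi_*h'\cdot\tau=\int h'\cdot(\tau\circ\psi)+O\Big(\int b^2\,|\tau\circ\psi|\Big).$$
Composition with $\psi$ is uniformly bounded on $L^2$ and $H^1$, hence on $H^{1/2}$. So $\|\psi_*h'\|_{H^{-1/2}}\le C\delta$.

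The feature terms are $O(\delta)$ by (6), (8) and the Lipschitz bound on $f_1$. Likewise $W_2(\mu_0,\psi^*\mu_1)$ and $W_2(\psi\#\mu_0,\mu_1)$ are $O(\delta)$. For measures with bounded densities, the $H^{-1}$ distance is at most $CW_2$. To see this, integrate the standard inequality
$$|\zeta(x)-\zeta(y)|\le Cd_*(x,y)\big(\mathcal M|\nabla\zeta|(x)+\mathcal M|\nabla\zeta|(y)\big)$$
against an optimal coupling, and use the $L^2$ bound for the maximal operator $\mathcal M$. Thus $\sigma(\psi)+\sigma(\psi^{-1})\le C\delta$, a contradiction. $\square$

### 5.4 Proof of Theorem 3.2: optimal couplings are homeomorphisms

The support of an optimal coupling is compact and projects onto both factors. It suffices to show that no two of its points share a coordinate. Suppose this fails along a sequence with $\delta\to0$, which we align.

*Step 1: regularity of the cost.* We claim that, in charts and for both metrics,
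$$\|D_xd(x,\cdot)-D_xd(\bar x,\cdot)\|_2\le Cd(x,\bar x)^{1/4}.\tag{9}$$
Let $\eta=d(x,\bar x)$ be small and $s=\sqrt\eta$. Consider the points $z$ such that $d(x,z)\ge s$ and the geodesic from $x$ to $z$ stays minimizing for a further length $s$, up to a point $z'$. In polar coordinates, the remaining points have volume at most $Cs$.

For such $z$ we have $d(\bar x,z')\ge d(\bar x,z)+s-2\eta$. By Toponogov's theorem, minimizing geodesics from $x$ and from $\bar x$ meet at $z$ with an angle at most $C\sqrt{\eta/s}$. The geodesic flow is uniformly Lipschitz for times up to $\Lambda$, by the Jacobi equation. So their initial vectors differ by at most $C\sqrt{\eta/s}$. This proves (9).

Up to functions of one variable, the cost (5) is an inner product of a function of $x$ and a function of $y$, with values in $\mathbb R^k\oplus L^2(\pi)$. By (9) and the bound on $\nabla^2f_i$, both are bounded in $C^{1,1/4}$. Hence $D_xD_yc$ is bounded in $C^{1/4}$ and converges uniformly to $D_xD_yc_*$.

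The matrix $-D_xD_yc_*(p,p)$ is symmetric. It is positive definite, because $c_*$ vanishes on the diagonal and $c_*(x,y)\ge|F_p^*(x)-F_p^*(y)|^2/C$.

*Step 2: improvement of flatness.* We adapt the iteration of De Philippis and Figalli [5] so that only the mixed derivative of $c$ is used. Consider a measure on $\mathbb R^n\times\mathbb R^n$ with support $\Gamma$, and a cost $c$. Call them $(\varepsilon,\eta)$-*flat* if:

1. $(0,0)\in\Gamma$, and $|x-y|\le\varepsilon$ on $\Gamma'=\Gamma\cap\{\min(|x|,|y|)\le1\}$;
2. both marginal densities are within $\eta$ of $1$ on the ball $B_2$;
3. on $B_2\times B_2$, the set $\Gamma$ is $c$-cyclically monotone and $|D_xD_yc+\mathrm{Id}|\le\eta$.

We claim that there are $\varepsilon,\eta>0$ and $0<\theta\le2^{-9}$ with the following property. For each flat configuration there is a symmetric matrix $S$, with $\det S=1$ and $|S^{\pm1}|\le2$, such that property 1 holds again in the coordinates $(Sx,S^{-1}y)/\theta$.

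Indeed, let $\eta\to0$ along a sequence of flat configurations. A subsequence of the sets $\Gamma'$ converges in the Hausdorff sense to a cyclically monotone set. This set lies in the subdifferential of a convex function $v$. It carries a measure whose marginals are both Lebesgue measure on $B_1$. Therefore $|\nabla v(x)-x|\le\varepsilon$ almost everywhere on $B_1$. Since the Legendre transform of $v$ is differentiable almost everywhere on its domain, $\det D^2v=1$ on $B_{1/2}$ in the Alexandrov sense.

For small $\varepsilon$, the section $\{v<v(0)+1/10\}$ contains $B_{2/5}$ and is compactly contained in $B_{1/2}$. Pogorelov's interior regularity theorem [8] makes $v$ smooth on $B_{1/4}$, with a universal $C^3$ bound. By interpolation, $D^2v$ is close to $\mathrm{Id}$ there. Also $\nabla v(0)=0$.

Put $S=D^2v(0)^{1/2}$. A point of the limit set with $\min(|Sx|,|S^{-1}y|)\le\theta$ has $|x|\le C\theta$. It thus satisfies $|Sx-S^{-1}y|\le C\theta^2$. Fix $\theta$ with $C\theta\le\varepsilon/2$. Hausdorff convergence then gives the claim for small $\eta$.

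*Step 3: iteration.* Choose a point of $\mathrm{supp}\,\pi$ that shares a coordinate with another one. By Lemma 5.4(b), a subsequence of these points tends to some $(p,p)$. Use a chart at $p$ in which $D_xD_yc_*(p,p)=-\mathrm{Id}$, and translate the chosen point to $(0,0)$. A linear change of $y$, tending to the identity, gives $D_xD_yc(0,0)=-\mathrm{Id}$.

The two marginal densities converge uniformly to one continuous positive function. Dilate by a large fixed factor, and normalize the mass and the cost. By Step 1 and Lemma 5.4(b), the configuration is then flat, and the $C^{1/4}$ seminorm $\kappa$ of $D_xD_yc$ is as small as we wish.

After $j$ applications of Step 2, the coordinates are $(L_jx,L_j^{-\top}y)/\theta^j$, with $\det L_j=1$ and $|L_j^{\pm1}|\le2^j$. Property 2 persists after normalizing the mass. Property 3 persists because, for the rescaled cost,
$$|D_xD_yc+\mathrm{Id}|\le C\kappa\,4^j(2\theta)^{j/4}\le C\kappa\le\eta.$$
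So the iteration never stops. If $(0,y)\in\Gamma$, property 1 gives $|y|\le(2\theta)^j$ for every $j$, hence $y=0$. The same holds for $(x,0)$. This contradicts the choice of the point. $\square$

### 5.5 Proof of Theorem 3.3 and Corollary 3.4: velocity and speed

Take $t=0$. Write $Q(u)=\|a+Lu\|^2$, where
$$a=\big(\sqrt{1-\alpha}\,\dot f,\ \tfrac{\sqrt\alpha}2I\dot g\big),\qquad Lu=\big(\sqrt{1-\alpha}\,Df\,u,\ \sqrt\alpha\,Ku\big).$$

*Upper bound.* By the Helmholtz decomposition, smooth velocity fields exist and are dense among all velocity fields. Each one extends to a smooth solution $u_s$ of the continuity equation along the path. The flow of $u_s$ maps $\mu_0$ to $\mu_s$. Using it as a coupling, dominated convergence gives
$$\limsup_{s\to0}FGW(\mathbb S_0,\mathbb S_s)^2/s^2\le\inf Q.$$
The same couplings show that smooth paths are Lipschitz for FGW.

*The operator $K$.* The form $N(x)=\int D_xd\otimes D_xd\;d\mu(x')$ is uniformly positive definite, and $K^*K-2N$ is an integral operator with bounded kernel. So a bounded sequence $u_j$ with $Ku_j\to0$ has a strongly convergent subsequence.

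Suppose $Ku=0$. Solve this equation for $u(x)$, using $n$ suitable nearby points $x'$. This shows that $u$ is smooth. Then $I(\mathcal L_ug)=0$, and short geodesics show that $u$ is a Killing field. Thus the divergence-free fields in $\ker L$ are exactly the generators of automorphisms. This gives the uniqueness statement.

*Lower bound.* Let $s\to0$ along any sequence and let $\pi$ be optimal between $\mathbb S_0$ and $\mathbb S_s$. Compose $\pi$ with an automorphism of $\mathbb S_0$ so as to minimize $\eta^2=\int d_0(x,y)^2d\pi$. Limit couplings are induced by automorphisms, so $\eta\to0$ and the sequence is aligned. By Lemma 5.4(b), $\xi=\exp_x^{-1}y$ tends to zero uniformly on the support.

Let $\mathcal N$ be the closed set of pairs $(x,x')$ with $x'=x$ or $x'$ in the cut locus of $x$. We have
$$\big|d_s(y,y')-d_0(x,x')-\tfrac s2I\dot g-D_xd_0\,\xi-D_{x'}d_0\,\xi'\big|\le\omega_s(x,x')\,(|s|+|\xi|+|\xi'|).$$
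Here $\omega_s$ is symmetric and bounded, and tends to zero locally uniformly off $\mathcal N$. All slices of $\mathcal N$ are null, so compactness gives $\sup_x\int\omega_s(x,x')^2d\mu(x')\to0$. Expanding the features as well, we obtain
$$FGW(\mathbb S_0,\mathbb S_s)=\|sa+L\xi\|_{L^2(\pi\otimes\pi)}+o(|s|+\eta).\tag{10}$$

Write $\xi=\bar u(x)+\xi^\circ$, where $\bar u$ is the conditional mean given $x$. Orthogonality and the positivity of $N$ give
$$\|sa+L\xi\|^2\ge\|sa+L\bar u\|^2+\|\xi^\circ\|^2/C,\qquad\eta^2=\|\bar u\|^2+\|\xi^\circ\|^2.\tag{11}$$
For smooth $\zeta$, the marginal constraints give
$$s\int\zeta\,d\dot\mu=\int D\zeta\,\bar u\,d\mu+O(s^2+\eta^2).\tag{12}$$

Suppose that $\eta/|s|\to\infty$ along a subsequence. Since $FGW=O(|s|)$, (10) and (11) give $\|L\bar u\|+\|\xi^\circ\|=o(\eta)$. A subsequence of $\bar u/\eta$ then converges strongly to some $u\in\ker L$ of norm one. By (12), $u$ is divergence-free, so it generates automorphisms. The minimality of $\eta$ along its flow gives $\int g(\bar u,u)\,d\mu=0$. Hence $u=0$, a contradiction.

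So $\eta=O(|s|)$, and a subsequence of $\bar u/s$ converges weakly to a field $u$. It is a velocity field by (12). By (10) and (11), $\liminf FGW^2/s^2\ge Q(u)$ along this subsequence. With the upper bound, this proves the limit formula and shows that $u$ is a minimizer. $\square$

*Proof of Corollary 3.4.* Any smooth $u$ becomes a velocity field after adding a gradient of $L^2$ norm at most $C\|\dot\mu+\mathrm{div}(\mu u)\|_{H^{-1}}$. Since $L$ is bounded on $L^2$, Lemma 5.2 gives the upper bound on $\|\dot{\mathbb S}\|$.

Conversely, let $u$ be a smooth velocity field. Apply Lemma 5.3 to $h=\dot g+\mathcal L_ug$ and $w=\frac12Ih$, for which $e=0$. It gives a field $u'$, and the three norms evaluated at $u-u'$ are at most $CQ(u)^{1/2}$. $\square$

### 5.6 Proof of Theorem 3.5: Benamou-Brenier formula

The length of a Lipschitz path is the integral of its metric speed [1]. By Theorem 3.3, a smooth path has length $\int\|\dot{\mathbb S}_t\|\,dt\ge FGW(\mathbb S_0,\mathbb S_1)$. By Cauchy-Schwarz and reparametrization, the infimal action is the square of the infimal length. We therefore work with lengths. Concatenations are made smooth by reparametrizing.

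**Dimension $n\ge3$.** We route shortest paths along an embedded graph, a device also used to approximate length spaces by Riemannian metrics [7].

*Step 1: discretization.* Fix $\varepsilon>0$. Approximate an optimal coupling by $\sum_{i=1}^Nm_i\delta_{(x_i,y_i)}$, with distinct $x_i$ and distinct $y_i$. Pulling $\mathbb S_1$ back along an isotopy is a path of length zero, so we may assume $y_i=x_i$. Put $\nu=\sum_im_i\delta_{x_i}$. For a fine approximation, $\nu$ is within $\varepsilon$ of $\mu_0$ and of $\mu_1$ in the respective $W_2$ distances. Moreover, its diagonal coupling satisfies $E^{1/2}\le FGW+\varepsilon$.

Let $D^0,D^1$ be the distance matrices of the points $x_i$ for $g_0,g_1$. For a path of metrics and features, with distance matrices $D(t)$, define the *discrete length*
$$\int\Big((1-\alpha)\sum_im_i|\dot f(x_i)|^2+\alpha\sum_{i,j}m_im_j\dot D_{ij}^2\Big)^{1/2}dt.$$

*Step 2: a graph.* Join each pair $x_i,x_j$ by two smooth embedded arcs. The first has $g_0$-length at most $D^0_{ij}+\varepsilon/N^2$, and the second has $g_1$-length at most $D^1_{ij}+\varepsilon/N^2$. Since $n\ge3$, general position makes all arcs disjoint except at common endpoints. Let $\mathcal G$ be their union.

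Prescribe the arc lengths in three phases. First, decrease them from their $g_0$-lengths to $D^0_{ij}$. Next, move them linearly to $D^1_{ij}$, while moving $f_0$ linearly to $f_1$. Last, increase them to their $g_1$-lengths. In the middle phase the lengths form a metric, so they equal the graph distances. In the other phases each graph distance is monotone and changes by at most $\varepsilon/N^2$. The discrete length computed with graph distances is thus at most $FGW+3\varepsilon$.

These arc lengths come from a smooth path of metrics. For each arc $e$, take a smooth $\beta_e\ge0$ that is positive on the interior of $e$ and zero on the other arcs. Put
$$\tilde g_t=\exp\Big(2\sum_ec_e(t)\beta_e\Big)\big((1-t)g_0+tg_1\big).$$
The length of $e$ is an increasing diffeomorphism from $c_e\in\mathbb R$ onto $(0,\infty)$. So it determines a smooth function $c_e(t)$, which vanishes at $t=0$ and $t=1$.

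*Step 3: confining shortest paths.* Let $\chi\ge0$ be smooth and vanish exactly on $\mathcal G$. Put $g_t^\lambda=\tilde g_t+\lambda\chi g_0$. As $\lambda\to\infty$, the distances $D^\lambda_{ij}(t)$ tend to the graph distances. Indeed, minimizing curves have bounded length and subconverge to curves in $\mathcal G$, and length is lower semicontinuous.

We have $|\partial_tg_t^\lambda|+|\partial_t^2g_t^\lambda|\le Cg^\lambda_t$ as quadratic forms, uniformly in $\lambda$. So the functions $D_{ij}^\lambda$ are uniformly Lipschitz and semiconcave. Their derivatives therefore converge almost everywhere, and the discrete lengths converge. Fix $\lambda$ large.

Join $g_0$ to $g_0^\lambda$, and $g_1^\lambda$ to $g_1$, linearly. On these segments each $D_{ij}$ is monotone and changes by at most $\varepsilon/N^2$. The whole path has discrete length at most $FGW+6\varepsilon$.

*Step 4: smooth measures.* Equip this path with a fixed smooth positive probability measure $\nu'$, and let $\nu'\to\nu$ weakly. Let $\Theta_t(x,x')$ be the maximum of $\frac12|\int\dot g(\dot\gamma,\dot\gamma)|$ over minimizing geodesics from $x$ to $x'$. This function is bounded and upper semicontinuous.

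For almost every $t$, $\Theta_t(x_i,x_j)=|\dot D_{ij}(t)|$, because the length of each minimizing curve touches $D_{ij}$ from above. Bound the speed by $Q(0)^{1/2}$ and apply the reverse Fatou lemma. The upper limit of the lengths is then at most the discrete length.

Finally, $W_2$ between smooth positive densities is the infimal length of smooth paths of such densities [19]. By (1), we can connect $\mu_0$ to $\nu'$ at the start, and $\nu'$ to $\mu_1$ at the end, with length $O(\varepsilon)$. The total length is at most $FGW+O(\varepsilon)$.

**Dimension $n=2$.** Let $\mathbb S_0$ be the round sphere, and let $\mathbb S_1$ be a flattened ellipsoid to which Theorem 3.2 applies. Suppose the formula holds. Then there are structured spheres $\mathbb S'$ within $\frac12FGW(\mathbb S_0,\mathbb S_1)+o(1)$ of both.

Glue optimal couplings along $\mathbb S'$. By the parallelogram identity, $d'-\frac12(d_0+d_1)\to0$ in $L^2$. The outer couplings subconverge to an optimal one, which is given by a homeomorphism $T$. Let $Y$ be the sphere with the distance $d_Y=\frac12(d_0+T^*d_1)$. Sampling from the glued couplings near prescribed points shows that every finite subset of $Y$ maps into a Riemannian 2-sphere with arbitrarily small additive distortion.

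We claim that $Y$ has midpoints. Otherwise there are $a,b\in Y$ and $\eta>0$ such that no point is within $\frac12d_Y(a,b)+\eta$ of both. By compactness there is $\kappa>0$ with the following property. Whenever $d_Y(a',b')\ge\eta/2$, the graph $K_5$ minus an edge can be drawn in $Y$, with the missing edge at $a'b'$ and with non-adjacent edges $\kappa$ apart.

Take $s\ll r\ll\min(\kappa,\eta)$. Map an $s$-net containing $a,b$ into a Riemannian sphere, with distortion at most $s$. There, the midpoint of a shortest path from $a$ to $b$ is at distance at least $\eta/2$ from the net. Consider the maximal subarc around this midpoint that stays at distance at least $r$ from the net. Its ends are at distance $r$ from net points $a',b'$, and $d_Y(a',b')\ge\eta-4r-s\ge\eta/2$.

Transfer the drawing for $a',b'$ to the Riemannian sphere, using chains of segments of length $O(s)$ between net points. Add the edge $a'b'$, made of the subarc and two segments of length $r$. The result is a drawing of $K_5$ in a sphere in which non-adjacent edges are disjoint. This contradicts the Hanani-Tutte theorem [27].

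So $Y$ is a geodesic space. Its shortest paths minimize both $d_0$ and $T^*d_1$. Hence $T$ sends great-circle arcs of length less than $\pi$ to minimizing geodesics, and by continuity it does the same for half circles. Every point of the ellipsoid therefore has a single point as its cut locus. For a point of the equator, symmetry forces this to be the antipode. Half of the equator would then be minimizing, but half of a meridian ellipse is shorter. $\square$

### 5.7 Proof of Example 4.2

The metrics are bounded in $C^1$, so the identity map gives $\mathrm{Sob}\le C\varepsilon\lambda^{-1/2}$. Let $w=d_1-d_0=O(\varepsilon)$, and consider two points with displacement $(a,b)$ of norm at most $1$.

(i) If $|a|$ is bounded below, then $w=O(\varepsilon^2+\varepsilon/\lambda)=o(\varepsilon)$. The straight segment gives the upper bound. For the lower bound, take $a>0$ and $q=b/\sqrt{a^2+b^2}$, and use the function
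$$qx_2+\int_0^{x_1}\Big(1-\frac{q^2}{1+\varepsilon\cos\lambda t}\Big)^{1/2}dt,$$
whose $g_1$-gradient has norm one.

(ii) Let $b$ be near $1/4$ and $|a|\le\kappa\sqrt\varepsilon$, with $\kappa$ a small constant. Then $w\le-\varepsilon/C$. Indeed, cover four fifths of the height along a nearest vertical line on which $\cos\lambda x_1=-1$, and join the two ends by segments. Since $\lambda^{-2}=o(\varepsilon)$, the claim follows from
$$w\le-0.4\,\varepsilon b+0.1\,\varepsilon b+O(a^2+\lambda^{-2}+\varepsilon^2).$$

Let $\Delta$ be the Cayley-Menger determinant of four points, multiplied by a smooth cut-off. The cut-off equals one when all distances are at most $1/2$, and vanishes when one exceeds $1$. Since $\Delta$ is a Lipschitz function of the six distances, $\|\Delta\|_{L^2(\mu^{\otimes4})}$ is a Lipschitz function of the object for FGW. It vanishes on the flat torus.

Now take the first two points as in (ii). Take the other two in small discs, at fixed positions relative to the first point, so that no three points are nearly collinear and the other five pairs are as in (i). The derivative of $\Delta$ with respect to the first distance is then bounded away from zero. So $|\Delta|\ge\varepsilon/C$ for $g_1$, on a set of quadruples of measure at least $\sqrt\varepsilon/C$. This gives $FGW\ge\varepsilon^{5/4}/C$. $\square$

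## 6 Conclusion

On manifolds of bounded geometry, FGW is a registration distance with three Sobolev orders: $0$ for features, $-1/2$ for structure and $-1$ for mass. Optimal couplings between nearby objects are homeomorphisms. Smooth paths have optimal velocity fields, and in dimension at least three their least action recovers the distance exactly.

The constant in the lower bound of Theorem 3.1 and the threshold in Theorem 3.2 come from compactness and are not explicit. We have not addressed manifolds with boundary, the uniqueness and differentiability of the optimal homeomorphism, or optimal maps between distant manifolds.
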